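\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Spillover as Memory: Universal Imitation by Static Neural Boundary Control of Reaction--Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation learning for boundary control replaces an expert by a feedforward network of finitely many modal coordinates. Sampled-data, observer-based and adaptive experts have memory, and such a network has none. We prove that, for one-dimensional reaction--diffusion equations with Dirichlet actuation and known diffusivity, the network can keep this memory in high-order modes of the plant. For every bounded, causal, Lipschitz expert and every finite horizon, one static network reproduces the expert's closed loop to any accuracy. It does so simultaneously for all reaction terms and disturbances with given Lipschitz and size bounds, and for all admissible initial states in an $H^2$ ball. A sampled-data expert with $d$ internal states requires at most $2d+9$ additional modes, whatever the accuracy, and linear growth in $d$ is necessary. If this expert uniformly stabilizes a family of autonomous plants, the imitation holds for all time. For unit diffusivity, we deduce that one memoryless network semiglobally and practically stabilizes the semilinear heat equation with an unknown reaction law of any given Lipschitz constant. Universality fails at every fixed truncation order, and it fails for distributed actuators.
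\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item Static modal feedback can imitate bounded Lipschitz controllers with memory
\item Nine residual modes suffice to imitate a sampled-data linear MPC law
\item The network does not depend on the reaction term or on the disturbance
\item The result is false when the modal input coefficients are square summable
\end{itemize}

\section{Introduction}

Boundary controllers for partial differential equations (PDEs) can be expensive to evaluate, and neural networks (NNs) are increasingly used to replace them. Networks have been used to approximate backstepping gains \citep{krstic} and to represent optimized feedback laws for semilinear equations \citep{kunisch}. In imitation learning, the network is trained to reproduce an expert controller, possibly under a stability constraint \citep{yin}.

\citet{biazetto} developed this approach for a linear reaction--diffusion equation with Dirichlet actuation. Their policy is a static $\tanh$ network of the first $n_0$ modal coordinates. The modal input coefficients $\beta_n$ are not square summable, and they handle the resulting spillover with a Lyapunov functional in a negative-order space. They ask how far the framework extends to more complex equations, disturbances, uncertainty and observers.

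Any such extension depends on which controllers a static network can imitate at all. The question arises already in their example. The expert is a model predictive control (MPC) law with a zero-order hold, so it has a clock and a stored input, while the network runs in continuous time and has neither. Observers and adaptive controllers store much more. Universal approximation of functions does not help here, because the expert's action is not a function of the present state. The usual remedy is a recurrent network, as in \citet{zhang}.

This paper shows that recurrence is not needed in principle, and that the reason is spillover. Since $|\beta_n|$ grows like $n$, a high-order mode responds to the boundary input much more strongly than to anything acting inside the domain. A static policy can therefore write to such modes through an arbitrarily small oscillation of the input, and read them back later.

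There are three contributions. First, on a finite horizon and for initial states in an $H^2$ ball, every bounded, causal, Lipschitz expert is imitated in closed loop by one static network, uniformly over all plants with given bounds (Theorem~\ref{thm:finite}). For a sampled-data expert of order $d$, only $2d+9$ residual modes are read. When such an expert is uniformly stabilizing and the plants are autonomous, the error is small for all time (Theorem~\ref{thm:infinite}). For a known smooth reaction law and initial states bounded away from the origin, the network can also be made to converge exponentially (Theorem~\ref{thm:exp}).

Second, for unit diffusivity, one memoryless network drives a prescribed $H^2$ ball into an arbitrarily small neighborhood of the origin and keeps it there, for every reaction law that vanishes at zero and has a given Lipschitz constant (Theorem~\ref{thm:unknown}). The boundary designs of \citet{karafyllis} and \citet{lhachemi} achieve more, namely global exponential stability, but restrict the size of the nonlinearity. Here the Lipschitz constant is arbitrary.

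Third, we identify what the result depends on (Theorem~\ref{thm:limits}). It fails at every fixed truncation order, and on $L^2$ balls of initial states. Some experts of order $d$ require $d-1$ modes. It also fails whenever $(\beta_n)$ is square summable.

Using the environment as the memory of a reactive policy is an established idea \citep{peshkin}. The closest theorem we know is that of \citet{maass}: suitable finite-dimensional systems, equipped with a static feedback and a static readout, simulate other differential equations, and simulate finite automata in the presence of noise; see also \citet{hauser}. There the feedback signal is free and the result appears at a separate readout. Here one scalar signal must both maintain the memory and equal the expert's action, from an initial state that the designer does not choose. We also borrow the placement of imaginary eigenvalues in a parabolic equation from \citet{fiedler}, the clocked two-register update from \citet{branicky}, its combination with rounding from \citet{graca}, and first-order averaging \citep{sanders}.

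Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting. Section~\ref{sec:memory} constructs the policy, and Section~\ref{sec:closed} derives the closed-loop results. Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries on Sturm--Liouville Theory}\label{sec:prelim}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(0,1)$, and $\sat$ for the projection of $\R$ onto $[-1,1]$. Fix a positive $p\in C^1([0,1])$, and let $\mathcal Az=-(pz')'$ with boundary conditions $z'(0)=z(1)=0$. Its eigenvalues $0<\lambda_1<\lambda_2<\cdots$ are such that $\lambda_n/n^2$ has a positive limit, and its eigenfunctions $\Phi_n$ form an orthonormal basis. Set
\[
z_n=\langle z,\Phi_n\rangle,\qquad \beta_n=-p(1)\Phi_n'(1),
\]
and let $P_n$ be the orthogonal projection onto the first $n$ modes, with $P_0=0$.

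\begin{lemma}\label{lem:spectral}
There are $c,C>0$ such that $cn\le|\beta_n|\le Cn$ and $\|\Phi_n\|_\infty\le C$. If $z\in H^2(0,1)$ and $z'(0)=0$, then
\begin{equation}\label{eq:trace}
|\lambda_nz_n/\beta_n-z(1)|\le C\|z\|_{H^2}/n .
\end{equation}
\end{lemma}

\begin{proof}
The function $E=(p\Phi_n')^2+\lambda_np\Phi_n^2$ satisfies $|E'|=\lambda_n|p'|\Phi_n^2\le CE$ and $\int_0^1E/p=2\lambda_n$. Hence $E(x)/\lambda_n$ lies between two positive constants. Since $E(1)=\beta_n^2$, the first two claims follow. Two integrations by parts give $\lambda_nz_n=\beta_nz(1)-\langle(pz')',\Phi_n\rangle$, which proves \eqref{eq:trace}.
\end{proof}

\section{Problem Statement}\label{sec:problem}

\subsection{The Reaction--Diffusion System}

Fix $L,R,\bar u>0$. We study
\begin{equation}\label{eq:pde}
z_t=(pz_x)_x+F(t,z),\qquad z_x(t,0)=0,\qquad z(t,1)=u(t),\qquad z(0)=z_0 .
\end{equation}
A \emph{plant} is a map $F:[0,\infty)\times L^2\to L^2$, measurable in $t$, such that
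\[
\|F(t,0)\|\le L,\qquad \|F(t,z)-F(t,\tilde z)\|\le L\|z-\tilde z\| .
\]
This covers the linear term $q_cz$ of \citet{biazetto}, nonlinear and nonlocal reactions, and bounded disturbances. The admissible initial states are
\[
\mathcal B=\{z_0\in H^2(0,1):\ \|z_0\|_{H^2}\le R,\ z_0'(0)=0,\ |z_0(1)|\le\bar u\},
\]
a compact subset of $L^2$. A solution is a continuous $L^2$-valued function whose modes obey
\begin{equation}\label{eq:modes}
\dot z_n=-\lambda_nz_n+\beta_nu+\langle F(t,z),\Phi_n\rangle,\qquad n\ge1 .
\end{equation}
We call $t\mapsto F(t,z(t))$ the \emph{forcing} of the solution.

\begin{lemma}\label{lem:basic}
\emph{(a)} Every $z_0\in L^2$ and $u\in L^5(0,T)$ generate a unique solution on $[0,T]$. Two solutions for the same plant satisfy, with $C=C(p,L,T)$,
\[
\|z(t)-\tilde z(t)\|\le C\big(\|z_0-\tilde z_0\|+\|u-\tilde u\|_{L^5(0,t)}\big).
\]
\emph{(b)} If $z_0\in\mathcal B$, $|u|\le\bar u+1$ and the forcing has norm at most $M$, then
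\begin{equation}\label{eq:tail}
\|(I-P_n)z(t)\|\le\|(I-P_n)z_0\|+\frac{M}{\lambda_{n+1}}+(\bar u+1)\Big(\sum_{k>n}\frac{\beta_k^2}{\lambda_k^2}\Big)^{1/2},\qquad n\ge0 .
\end{equation}
These solutions are uniformly bounded and uniformly equicontinuous, and each of their modes is uniformly Lipschitz in time. Their restrictions to $[0,T]$ form a relatively compact subset of $C([0,T];L^2)$.
\end{lemma}

\begin{proof}
In the variation-of-constants formula, the input enters through the kernel $\sum_n\beta_ne^{-\lambda_nt}\Phi_n$. By Lemma~\ref{lem:spectral} its norm is at most $Ct^{-3/4}$, which belongs to $L^{5/4}(0,T)$. Picard iteration and the inequalities of H\"older and Gronwall give (a). The same formula gives \eqref{eq:tail}, whose right side tends to zero uniformly as $n\to\infty$. The remaining claims follow from \eqref{eq:modes} and the Arzel\`a--Ascoli theorem.
\end{proof}

On a finite horizon, Gronwall's inequality provides one value of $M$ for which (b) applies to all plants.

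\subsection{Experts and Neural Policies}

\begin{definition}
An \emph{expert} on $[0,T]$ is a map $\mathcal K:C([0,T];L^2)\to L^\infty(0,T)$ such that, for some $L_{\mathcal K}$ and almost every $t$,
\[
|\mathcal K(z)(t)|\le\bar u,\qquad |\mathcal K(z)(t)-\mathcal K(\tilde z)(t)|\le L_{\mathcal K}\sup_{s\le t}\|z(s)-\tilde z(s)\| .
\]
A \emph{sampled-data expert of order $d\ge0$} reads $Z=(z_1,\dots,z_{n_0})$ and is given by
\begin{equation}\label{eq:expert}
w_{k+1}=G(w_k,Z(kT_s)),\quad w_0=0\in\R^d,\qquad u(t)=H(w_k,Z(kT_s))\ \text{ on }[kT_s,(k+1)T_s),
\end{equation}
where $G$ and $H$ are bounded and Lipschitz, and $|H|\le\bar u$.
\end{definition}

An expert may use the time and the whole past of the distributed state. A sampled-data expert is an expert on each finite horizon. Linear MPC with a strictly convex quadratic cost and polyhedral constraints has order zero: its law is Lipschitz on the feasible set and can be extended.

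A \emph{neural policy} is a feedback $u=\mathcal N(z)$, where $\mathcal N$ is a feedforward $\tanh$ network with biases whose inputs are finitely many modes. It is bounded and Lipschitz. We do not impose $\mathcal N(0)=0$, except in Theorem~\ref{thm:exp}. We use the fact that networks with one hidden layer approximate continuous functions uniformly, and $C^1$ functions in the $C^1$ norm, on compact sets \citep[Theorems~3.1 and~4.1]{pinkus}.

By Lemma~\ref{lem:basic}(a) and Picard iteration, both closed loops are well posed. Let $(z^*,u^*)$ be the state and input under the expert, and $(z,u)$ those under the policy, for the same plant and initial state. The \emph{imitation error} is
\[
\mathcal E_T=\sup_{t\le T}\|z(t)-z^*(t)\|+\int_0^T|u-u^*|\,dt .
\]

\begin{lemma}\label{lem:residual}
For every $z_0\in L^2$ and every input, $\mathcal E_T\le C\|u-\mathcal K(z)\|_{L^5(0,T)}$, with $C=C(p,L,L_{\mathcal K},T)$.
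\end{lemma}

\begin{proof}
Let $e(t)=\sup_{s\le t}\|z(s)-z^*(s)\|$ and $a=\|u-\mathcal K(z)\|_{L^5}$. Then $\|u-u^*\|_{L^5(0,t)}\le a+L_{\mathcal K}\|e\|_{L^5(0,t)}$. Lemma~\ref{lem:basic}(a) gives $e(t)^5\le Ca^5+C\int_0^te^5$, and Gronwall's inequality concludes.
\end{proof}

\section{Residual Modes as Controller Memory}\label{sec:memory}

This section proves that a static policy can execute \eqref{eq:expert} forever, with a small error at each step, under arbitrary bounded forcing.

\begin{proposition}\label{prop:core}
Consider a sampled-data expert of order $d$, and let $M>0$ and $\alpha\in(0,1)$. For every sufficiently large $N$, there is a neural policy with $|\mathcal N|\le\bar u+\alpha$ that reads only
\begin{equation}\label{eq:read}
Z,\quad z_N,\ z_{2N},\ \dots,\ z_{(2d+9)N}
\end{equation}
and has the following property. For every closed-loop solution with $z_0\in\mathcal B$ and forcing of norm at most $M$, there are times $0=t_0<t_1<\cdots$ and vectors $\hat w_k\in\R^d$, with $\hat w_0=0$, such that, writing $\hat u_k=H(\hat w_k,Z(t_k))$:
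\begin{enumerate}\itemsep0pt
\item[(a)] $|t_{k+1}-t_k-T_s|\le\alpha$ and $|\hat w_{k+1}-G(\hat w_k,Z(t_k))|\le\alpha$ for all $k\ge0$;
\item[(b)] $|u(t)-\hat u_k|\le\alpha$ for $t_k+\alpha\le t\le t_{k+1}$;
\item[(c)] for $k\ge1$ and $t_k\le t\le t_{k+1}$, $u(t)$ is within $\alpha$ of the segment joining $\hat u_{k-1}$ and $\hat u_k$.
\end{enumerate}
\end{proposition}

The difficulty is one of time scales. The modes in \eqref{eq:read} evolve on the scale $N^{-2}$, where the forcing has relative size $N^{-1}$. Over one sampling period it can thus accumulate an effect of order $N$, so neither a stored number nor an elapsed time can be kept in a plain integrator. We store numbers in registers with a periodic restoring force, and we measure time with an oscillator followed by two frequency dividers.

After rescaling $w$, assume that the components of $G$ lie in $[-1,1]$. We fix a small $h>0$ and then let $N\to\infty$. In this section, constants $C$ are independent of $h$ and $N$. The symbols $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ at fixed $h$, and are uniform in time, initial state and forcing.

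\subsection{Isolation of a Bank of Oscillators}

Let $J=d+4$, so that $2J+1=2d+9$. Define $\zeta_j=\lambda_{jN}z_{jN}/\beta_{jN}$ for $1\le j\le2J+1$. A prime now denotes differentiation in the fast time $\tau=\lambda_Nt$. By \eqref{eq:modes} and Lemma~\ref{lem:spectral},
\begin{equation}\label{eq:bank}
\zeta'=D_N(u\mathbf 1-\zeta)+O(1/N),\qquad \zeta(0)=z_0(1)\mathbf 1+O(1/N),
\end{equation}
where $\mathbf 1$ is the vector of ones and $D_N=\diag(\lambda_{jN}/\lambda_N)\to\diag(j^2)$.

\begin{lemma}\label{lem:osc}
There are a row vector $k_N$, a scalar $\gamma_N\neq0$ and linear functions $A_0\in\R$, $A_1,\dots,A_J\in\mathbb C$ of $\zeta$ such that, if $u=k_N\zeta+v/\gamma_N+O(1/N)$, then
\begin{equation}\label{eq:osc}
A_j'=\ii jA_j+v+O(1/N),\qquad 0\le j\le J .
\end{equation}
Moreover, $A_0(0)=z_0(1)+O(1/N)$, $A_j(0)=O(1/N)$ for $j\ge1$, and
\begin{equation}\label{eq:dc}
|k_N\zeta+v/\gamma_N-A_0|\le C\big(\max_{j\ge1}|A_j|+|v|\big).
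\end{equation}
\end{lemma}

\begin{proof}
The pair $(-D_N,D_N\mathbf 1)$ and its limit are controllable, because the diagonal entries are distinct and nonzero. Choose $k_N$ so that $-D_N+D_N\mathbf 1k_N$ has the simple eigenvalues $\ii j$, $|j|\le J$. A vector $y$ in its kernel satisfies $y=(k_Ny)\mathbf 1$. Hence the kernel is spanned by $\mathbf 1$, and $k_N\mathbf 1=1$.

Let $l_j$ be the left eigenvectors, so that $l_j\mathbf 1=0$ for $j\neq0$. Normalize $l_0\mathbf 1=1$ and put $\gamma_N=l_0D_N\mathbf 1$. By controllability $\gamma_N\ne0$, and we may normalize $l_jD_N\mathbf 1=\gamma_N$ for all $j$. All these objects converge to those of the limit pair. Set $A_j=l_j\zeta$, so that $A_{-j}=\overline{A_j}$. Then \eqref{eq:bank} gives \eqref{eq:osc} and the initial values. Expanding $\zeta$ in right eigenvectors gives \eqref{eq:dc}.
\end{proof}

Thus $A_0$ is essentially the applied input, and the small oscillations $A_1,\dots,A_J$ are free to carry information.

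\subsection{The Feedback Law}

Set $\kappa=h^3$ and $\eta=N^{-4/5}$, and let $Q$ be the integer part of $(\eta\lambda_NT_s/2\pi)^{1/2}$. Then $Q$ has order $N^{3/5}$, and
\begin{equation}\label{eq:scales}
\eta Q\to0,\qquad N\eta\to\infty,\qquad \eta\lambda_N/Q^2\to2\pi/T_s .
\end{equation}
Write $A_1=re^{\ii\phi}$. When $r>0$, define the demodulated amplitudes $c_j=A_je^{-\ii j\phi}$, and parameterize them by
\[
c_j=h(a_je^{\ii\theta_j}-1)\quad(j=2,3,4),\qquad c_{4+l}=h(m_l+\ii b_l)\quad(1\le l\le d),
\]
with $a_j\ge0$. The three angles form the clock, whose reading is $\vartheta=T_s\theta_4/2\pi$. The vector $m\in\R^d$ holds the expert's state, and $b\in\R^d$ is a buffer.

For the clock, set
\[
g_j=he^{\ii\theta_j}(1-a_j+\ii a_j\Omega_j),\qquad \Omega_2=1,\quad\Omega_3=\sin(\theta_2-Q\theta_3),\quad\Omega_4=\sin(\theta_3-Q\theta_4).
\]
These expressions are well defined because $Q$ is an integer.

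For the registers, take $10h<T_s$ and choose Lipschitz, $T_s$-periodic gates $\sigma_1(\vartheta),\sigma_2(\vartheta)\in[0,1]$. Within one period, $\sigma_1$ is supported in $[h,4h]$ and equals one on $[2h,3h]$, while $\sigma_2$ is supported in $[6h,9h]$ and equals one on $[7h,8h]$. To a register $\xi$ with target $\xi^\circ$ and gate $\sigma$, associate
\[
\Lambda(\xi,\xi^\circ,\sigma)=\sin(2\pi\xi/h)+2\sigma\sat\big((\xi^\circ-\xi)/h\big),
\]
and set
\[
g_0=\Lambda(A_0,H(m,Z),\sigma_1),\qquad g_{4+l}=h\Lambda(m_l,\sat b_l,\sigma_2)+\ii h\Lambda(b_l,G_l(m,Z),\sigma_1).
\]
Multiply all the $g_j$ by a Lipschitz cutoff that equals one when $\max_j|a_j-1|\le1/2$ and vanishes when $\max_j|a_j-1|\ge3/4$.

To start the oscillation, define $\Psi:\mathbb C\to[-1,1]$ by
\[
\Psi(A)=1-10|A|+10\re A\quad\text{if }|A|\le\tfrac1{10},\qquad \Psi(A)=\re A/|A|\quad\text{otherwise}.
\]
Let $\chi(r)\in[0,1]$ be Lipschitz, zero for $r\le\kappa$ and one for $r\ge2\kappa$. The feedback is
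\begin{equation}\label{eq:v}
v=\eta\Big[\sat(4-r/\kappa)\,\Psi(A_1/\eta)+\chi(r)\Big(g_0+2\re\sum_{j=2}^Jg_je^{\ii j\phi}\Big)\Big].
\end{equation}
This is a continuous function of $(Z,\zeta)$, and $|v|\le C\eta$.

Let $\Pi(Z,\zeta)$ be $k_N\zeta+v/\gamma_N$ clipped at $\pm(\bar u+\alpha/2)$. By Lemma~\ref{lem:basic}(b), inputs bounded by $\bar u+1$ keep the measured modes in a fixed compact set. Approximate $\operatorname{artanh}(\Pi/(\bar u+\alpha))$ on this set by a network, and append the layer $(\bar u+\alpha)\tanh(\cdot)$. We obtain a neural policy with $|\mathcal N|\le\bar u+\alpha$ everywhere and $|\mathcal N-\Pi|\le1/N$ along all the solutions under consideration. Hence \eqref{eq:osc} holds with \eqref{eq:v} as long as the clipping is inactive.

\subsection{Averaged Closed-Loop Representation}

Let $\mathcal D$ be the region
\[
\kappa/2\le r\le6\kappa,\qquad |a_j-1|\le\tfrac12,\qquad |m_l|,|b_l|\le2,\qquad |A_0|\le\bar u+4h .
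\]
There $|A_j|\le3h$ for $j\ge1$, so by \eqref{eq:dc} the clipping is inactive for small $h$ and large $N$. Call a fast-time interval of length $2\pi$ a \emph{turn}. We say that a quantity $\xi$ has \emph{drift} $\Gamma$ if
\[
\xi'=O(\eta),\qquad \xi(\tau+2\pi)=\xi(\tau)+2\pi\eta\,\big(\Gamma(\tau)+o(1)\big).
\]

\begin{lemma}\label{lem:avg}
While the solution stays in $\mathcal D$, the drifts of $r$, $A_0$ and $c_j$ are $\frac12\sat(4-r/\kappa)$, $\chi(r)g_0$ and $\chi(r)g_j$. In particular, when $r\ge2\kappa$, the drifts of $a_j$ and $\theta_j$ are $1-a_j$ and $\Omega_j$, and the drift of each register $A_0,m_l,b_l$ is its function $\Lambda$.
\end{lemma}

\begin{proof}
In $\mathcal D$ we have $\Psi(A_1/\eta)=\cos\phi$. Up to errors $O(1/N)$, equation \eqref{eq:osc} reads
\[
A_0'=v,\qquad r'=v\cos\phi,\qquad \phi'=1-\frac{v\sin\phi}{r},\qquad c_j'=ve^{-\ii j\phi}+\ii jc_j\frac{v\sin\phi}{r}.
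\]
Let $X=(A_0,r,c_2,\dots,c_J)$. During one turn, $X$ changes by $O(\eta)$, $Z$ changes by $O(N^{-2})$, and $\phi(\tau+s)=\phi(\tau)+s+O(\eta)$. The function $v/\eta$ is bounded, and its Lipschitz constants are $O(Q)$ in $X$ and $O(1)$ in $(\phi,Z)$. We may therefore freeze $X$ and $Z$ and average over $\phi$. The error in the increment of $X$ is $O(\eta^2Q+1/N)$, which is $o(\eta)$ by \eqref{eq:scales}.

By orthogonality, the averages of $v\cos\phi$, $v\sin\phi$, $v$ and $ve^{-\ii j\phi}$ are $\frac\eta2\sat(4-r/\kappa)$, $0$, $\eta\chi g_0$ and $\eta\chi g_j$. This proves the first statement. The second follows from Taylor's formula, with remainder $O(\eta^2)$.
\end{proof}

We will use the following \emph{barrier principle} and its mirror image. Suppose that $\xi$ varies by $o(1)$ during a turn, and decreases over every turn that begins with $\xi$ in an interval $I$ of fixed positive length. If $\xi$ starts at or below $\min I$, then it never reaches $\max I$. Indeed, one turn before first reaching that value, it would lie in $I$ and be smaller.

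\subsection{Proof of Proposition~\ref{prop:core}}

\noindent\textbf{Step 1 (Start-up).}
For $\tau\le9\kappa/\eta$, equation \eqref{eq:osc} and the bound $|v|\le C\eta$ give
\begin{equation}\label{eq:boot}
|A_0-z_0(1)|\le Ch^3,\qquad |A_j|\le Ch^3\quad(j\ge1),
\end{equation}
and the clipping stays inactive. We show that $r$ reaches $3\kappa$ within this time. While $r\le\kappa$, the variable $A=A_1/\eta$ satisfies
\[
A'=\ii A+\Psi(A)+o(1),\qquad A(0)=o(1).
\]
Consider first this equation without the error terms. On the sector $|\phi|\le\pi/4$ of the disc $|A|\le1/10$, we have $\Psi\ge1/\sqrt2$. The velocity there has real part above $0.6$ and imaginary part at most $0.1$ in modulus, so the solution leaves the disc through the sector. Outside the disc, $|A|'=\cos^2\phi$. A bounded solution would have its limit set in $\{\cos\phi=0\}$, which is impossible because $\phi'=1$ there. Hence $|A|\to\infty$.

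Since $\Psi$ is Lipschitz, the perturbed solution reaches $|A|=2$ in bounded fast time. For $|A|\ge1$ and $r\le\kappa$,
\[
\big(|A|-\tfrac14\sin2\phi\big)'=\frac12+\frac{\sin4\phi}{8|A|}+o(1)\ge\frac14 .
\]
So $|A|$ does not return to $1$, and $r$ reaches $\kappa$ by the time $4\kappa/\eta+O(1)$. From then on, \eqref{eq:boot} and Lemma~\ref{lem:avg} show that $r$ has drift $1/2$ until it reaches $3\kappa$. This occurs at a fast time less than $9\kappa/\eta$, that is, at a time $t_b=o(1)$. By \eqref{eq:boot}, at time $t_b$,
\begin{equation}\label{eq:init}
|a_j-1|,\ |\theta_j|,\ |m_l|,\ |b_l|\le Ch^2,\qquad |A_0|\le\bar u+h .
\end{equation}

\noindent\textbf{Step 2 (Registers and invariance).}
While the solution is in $\mathcal D$ with $r\ge2\kappa$, each register $\xi$ has two properties. Let $[\xi_-,\xi_+]$ be an interval that contains the target whenever the gate is nonzero.

\emph{Holding.} If $\xi$ starts in $[\xi_-,\xi_+]$, it stays in $[\xi_--2h,\xi_++2h]$. Indeed, $[\xi_+,\xi_++2h]$ contains an interval of length $h/3$ on which $\sin(2\pi\xi/h)\le-1/2$, and hence $\Lambda\le-1/2$. The barrier principle applies, and the lower bound is symmetric. In particular, a register whose gate is zero moves by at most $2h$, however long it waits.

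\emph{Writing.} If the gate equals one, $\xi$ enters $[\xi_--h,\xi_++h]$ within a time $O(1/(\eta\lambda_N))=o(1)$. Indeed, outside this interval the drift points toward it and has modulus at least one.

The targets of $m_l$ and $b_l$ lie in $[-1,1]$, and that of $A_0$ lies in $[-\bar u,\bar u]$. By \eqref{eq:init} and the holding property, $|m_l|,|b_l|\le1+2h$ and $|A_0|\le\bar u+3h$. The barrier principle also keeps $r$ in $(2\kappa,6\kappa)$ and $a_j$ in $(1/2,3/2)$. There is therefore no first exit time, and the solution remains in $\mathcal D\cap\{r\ge2\kappa\}$ for all $t\ge t_b$.

\medskip
\noindent\textbf{Step 3 (The clock).}
Lift the angles continuously to $\R$, starting from \eqref{eq:init}, and put $\psi_j=Q\theta_j-\theta_{j-1}$ for $j=3,4$. By Lemma~\ref{lem:avg}, $\psi_j$ varies by $O(\eta Q)=o(1)$ during a turn, and
\[
\psi_j(\tau+2\pi)-\psi_j(\tau)=2\pi\eta Q\,\big(-\sin\psi_j(\tau)+o(1)\big).
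\]
The intervals where $|\sin\psi_j|\ge1/2$ are barriers, so $\psi_j$ stays within $3\pi$ of its value at $t_b$. Now $\theta_4=(\theta_2+\psi_3)/Q^2+\psi_4/Q$, and $\theta_2$ has drift one. By \eqref{eq:scales},
\begin{equation}\label{eq:clock}
\vartheta(t)-\vartheta(s)=(1+o(1))(t-s)+O(1/Q),\qquad t\ge s\ge t_b .
\end{equation}
Let $t_0=0$, and for $k\ge1$ let $t_k$ be the first time after $t_b$ at which $\vartheta=kT_s$. For small $h$ and large $N$, \eqref{eq:init} and \eqref{eq:clock} give
\[
|\vartheta(t)-kT_s-(t-t_k)|\le h/4\qquad\text{for }\max(t_k,t_b)\le t\le t_{k+1}.
\]
Thus $|t_{k+1}-t_k-T_s|\le h/4$. Within this period, $\sigma_1$ vanishes outside $[t_k,t_k+5h]$ and $\sigma_2$ vanishes outside $[t_k+5h,t_k+10h]$. Each gate equals one on an interval of length at least $h/2$.

\medskip
\noindent\textbf{Step 4 (One sampling period).}
Put $\hat w_0=0$ and $\hat w_k=m(t_k)$ for $k\ge1$. Until time $t_k+5h$, the gate of $m$ is zero, so $|m-\hat w_k|\le Ch$; for $k=0$ we use \eqref{eq:init} and $t\ge t_b$. On the same interval, $|Z-Z(t_k)|\le Ch$ by Lemma~\ref{lem:basic}(b). The targets of $b$ and $A_0$ are therefore within $Ch$ of $G(\hat w_k,Z(t_k))$ and $\hat u_k$. By writing and holding,
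\[
|b-G(\hat w_k,Z(t_k))|+|A_0-\hat u_k|\le Ch\qquad\text{on }[t_k+5h,t_{k+1}].
\]
The second gate then copies $b$ into $m$, which gives $|\hat w_{k+1}-G(\hat w_k,Z(t_k))|\le Ch$. For $k\ge1$, holding also keeps $A_0$ within $Ch$ of the segment joining $\hat u_{k-1}$ and $\hat u_k$ during the whole period. Finally, $|u-A_0|\le Ch$ by \eqref{eq:dc}. Choosing $h$ small in terms of $\alpha$, and then $N$ large, proves (a)--(c). \qed

\section{Analysis of the Infinite-Dimensional Closed-Loop System}\label{sec:closed}

\subsection{Universal Imitation on a Finite Horizon}

\begin{theorem}\label{thm:finite}
For every expert on $[0,T]$ and every $\eps>0$, there is a neural policy with $|\mathcal N|\le\bar u+\eps$ such that $\mathcal E_T\le\eps$ for every plant and every $z_0\in\mathcal B$. For a sampled-data expert of order $d$, the policy reads only the modes \eqref{eq:read}, for some $N$.
\end{theorem}

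\begin{proof}
Choose $M$ as after Lemma~\ref{lem:basic}, and set the forcing to zero after time $T$.

\textbf{Step 1 (Sampled-data experts).} Apply Proposition~\ref{prop:core}. Let $w_k$ be the sequence that \eqref{eq:expert} produces when it is fed the policy's own trajectory. We have $|t_k-kT_s|\le k\alpha$, and $Z$ and $G$ are Lipschitz. Induction over the finitely many periods gives $|\hat w_k-w_k|\le C\alpha$. By (b), $|u-\mathcal K(z)|\le C\alpha$ outside a set of times of measure at most $C\alpha$. Both signals are bounded, so
\begin{equation}\label{eq:onpolicy}
\|u-\mathcal K(z)\|_{L^5(0,T)}\le C\alpha^{1/5}.
\end{equation}
Lemma~\ref{lem:residual} gives the claim.

\textbf{Step 2 (General experts).} Let $\mathcal S$ be the closure of the set of trajectories in Lemma~\ref{lem:basic}(b); it is compact. Take $T_s$ dividing $T$. Let $\mathcal Iz$ be the piecewise linear path with values $P_{n_0}z(0)$ at time $0$ and $P_{n_0}z(kT_s)$ at time $(k+1)T_s$. Define $\tilde{\mathcal K}(z)$ on each sampling interval as the mean of $\mathcal K(\mathcal Iz)$ over that interval.

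By causality, the $k$-th value of $\tilde{\mathcal K}(z)$ is a Lipschitz function of $Z(0),\dots,Z(kT_s)$. Hence $\tilde{\mathcal K}$ agrees on $\mathcal S$ with a sampled-data expert that stores a counter and the samples. To define $G$ and $H$ everywhere, clip their arguments to a large box and interpolate linearly in the counter.

As $n_0\to\infty$ and $T_s\to0$, we have $\mathcal Iz\to z$ uniformly on $\mathcal S$. The averaging operators are contractions of $L^5(0,T)$ and converge strongly to the identity, hence uniformly on the compact set $\mathcal K(\mathcal S)$. Thus $\sup_{\mathcal S}\|\tilde{\mathcal K}(z)-\mathcal K(z)\|_{L^5}\to0$. Fix $\tilde{\mathcal K}$ for which this quantity is small, apply \eqref{eq:onpolicy} to $\tilde{\mathcal K}$, and then apply Lemma~\ref{lem:residual} to $\mathcal K$.
\end{proof}

\begin{remark}
Consider a finite-horizon cost that is uniformly continuous for the distance in $\mathcal E_T$, and average or maximize it over unknown plants and initial states. By Theorem~\ref{thm:finite}, memoryless networks come arbitrarily close to the cost of any expert, at the price of an arbitrarily small relaxation of the input bound. This includes experts that identify the plant while controlling it.
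\end{remark}

\subsection{Imitation for All Time}

\begin{assumption}\label{ass}
A sampled-data expert, a set $\mathcal F$ of time-independent plants and a set $\mathcal B_0\subseteq\mathcal B$ are given. There are $\varrho>0$, a nonincreasing function $\omega:[0,\infty)\to[0,\infty)$ tending to zero, and nonempty sets $\mathcal W_F\subseteq\R^d$ with the following property. Let $V_F(z,w)=\|z\|+\dist(w,\mathcal W_F)$. For $F\in\mathcal F$, every expert trajectory started in $\mathcal B_0\times\{0\}$ or in $\{V_F\le\varrho\}$ satisfies $V_F(z^*(t),w_{\lfloor t/T_s\rfloor})\le\omega(t)$.
\end{assumption}

For MPC, where $d=0$, this says that the expert attracts $\mathcal B_0$ and a neighborhood of the origin uniformly. The sets $\mathcal W_F$ allow the limit of the memory to depend on the plant.

\begin{theorem}\label{thm:infinite}
Under Assumption~\ref{ass}, for every $\eps>0$ there is a neural policy that reads only the modes \eqref{eq:read}, satisfies $|\mathcal N|\le\bar u+\eps$, and achieves
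\[
\sup_{t\ge0}\|z(t)-z^*(t)\|\le\eps\qquad\text{for all }F\in\mathcal F,\ z_0\in\mathcal B_0 .
\]
\end{theorem}

\begin{proof}
Compose each $F$ with the projection onto the ball of radius $\omega(0)+1$. This bounds the forcing and does not change the expert trajectories in Assumption~\ref{ass}. Put $\eps_1=\min(\varrho,\eps,1)/4$, and choose $k_0\ge2$ with $\omega((k_0-1)T_s)\le\eps_1$.

Apply Proposition~\ref{prop:core} and let $s_j=t_{jk_0}$. Let $(z^j,w^j)$ be the expert trajectory started from $(z(s_j),\hat w_{jk_0})$. Step~1 of the preceding proof applies from time $s_j$, with constants independent of $j$. For small $\alpha$, it gives
\[
\|z(s_j+t)-z^j(t)\|\le\eps_1\quad(0\le t\le3k_0T_s),\qquad |\hat w_{(j+1)k_0}-w^j_{k_0}|\le\eps_1 .
\]
We may also assume $s_{j+1}-s_j\ge(k_0-1)T_s$ and $s_{j+2}-s_j\le3k_0T_s$.

Assumption~\ref{ass} covers $z^0=z^*$. If it covers $z^j$, then $V_F(z(s_{j+1}),\hat w_{(j+1)k_0})\le4\eps_1\le\varrho$, so it covers $z^{j+1}$. Moreover, $\|z\|\le2\eps_1$ on $[s_{j+1},s_{j+2}]$. Hence $\|z-z^*\|$ is at most $\eps_1$ before $s_1$ and at most $3\eps_1$ afterwards. In particular, the projection is never active.
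\end{proof}

\subsection{Exponential Stability}

In Theorem~\ref{thm:infinite}, a small oscillation persists forever. For a known plant, it can be switched off.

\begin{theorem}\label{thm:exp}
Let $F(z)=f\circ z$, where $f\in C^2(\R)$ is $L$-Lipschitz and $f(0)=0$. Let $\mathcal B_0\subseteq\mathcal B$ be closed in $L^2$, with $0\notin\mathcal B_0$. Suppose that a sampled-data expert gives $z^*(t)\to0$ uniformly on $\mathcal B_0$. Then, for all $\eps,\delta>0$, there are a neural policy with $\mathcal N(0)=0$ and a constant $C$ such that
\[
\sup_{t\ge0}\|z(t)-z^*(t)\|\le\eps,\qquad \|z(t)\|\le Ce^{-\delta t}\|z_0\|
\]
for all $z_0\in\mathcal B_0$. The second estimate also holds on an $L^2$ neighborhood of the origin.
\end{theorem}

\begin{proof}
\textbf{Step 1 (A local stabilizer).} Let $q=f'(0)$ and choose $n_1\ge1$ with $\lambda_{n_1+1}-q>\delta+2$. Since $\beta_n\ne0$, a linear function $K$ of the first $n_1$ modes places their linearized eigenvalues to the left of $-\delta-2$. We have $|f(s)-qs|\le Cs^2$, so by Lemma~\ref{lem:spectral} every mode of $f\circ z-qz$ is at most $C\|z\|^2$. Variation of constants, first for the retained modes and then for the tail, gives
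\[
\|z(t)\|\le Ce^{-(\delta+1)t}\|z_0\|+C\int_0^t\frac{e^{-(\delta+1)(t-s)}}{(t-s)^{3/4}}\big(|u-Kz|+\|z\|^2\big)\,ds .
\]
A continuity argument yields $r_*,\mu_*>0$ and $C_*\ge1$ such that, if $\|z_0\|\le r_*$, then
\begin{equation}\label{eq:local}
\|z(t)\|\le C_*e^{-\delta t}\|z_0\|\qquad\text{as long as }|u-Kz|\le\mu_*\|z\| .
\end{equation}

\textbf{Step 2 (The expert never reaches zero).} For $t\in(kT_s,(k+1)T_s]$, the state $z^*(t)$ is in $H^1$ and its value at $x=1$ is the held input. If $z^*(t)=0$, this input is zero. On that interval $z^*$ then solves a heat equation with bounded potential and homogeneous boundary conditions. Such a solution cannot vanish at one time unless it vanished before \citep{bardos}, so $z^*(kT_s)=0$. Iterating gives $z_0=0$, which is excluded.

\textbf{Step 3 (Hand-over).} Take a small $\eps_1\le r_*$ with $C_*\|K\|\eps_1<\bar u$, and $T$ such that $\|z^*(t)\|\le\eps_1$ for $t\ge T$. Consider the expert that follows the given one up to $T$ and then applies $Kz$, clipped at $\pm\bar u$. Its trajectories $\tilde z$ decay according to \eqref{eq:local} after $T$. By Step~2 and compactness, there are $T_1>T$ and $\varrho>0$ with $\|\tilde z\|\ge4\varrho$ on $[0,T_1]$. Put $\varrho_1=\varrho/(4C_*)$, and choose $T_2$ with $\|\tilde z(T_2)\|\le\varrho_1/2$. Choose $n\ge n_1$ so that the right side of \eqref{eq:tail}, for the horizon $T_2$, is at most $\varrho_1/2$.

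Theorem~\ref{thm:finite} gives a policy $\mathcal N_1$ that imitates this expert on $[0,T_2]$ to any accuracy $\eps_2$. We can also ensure $|u-Kz|\le\eps_2$ at every time in $[T_1,T_2]$. Indeed, the consecutive values of $\tilde{\mathcal K}$ in that proof are then uniformly close to $Kz(t)$, and Proposition~\ref{prop:core}(c) applies.

Let $\mu$ be a nondecreasing Lipschitz function such that $\mu(s)=0$ exactly for $s\le\varrho_1/4$, $\mu(s)\le\mu_*s/2$ for $s\le\varrho$, and $\mu(s)\ge\bar u+1+\|K\|s$ for $s\ge2\varrho$. Let $\Pi_1(z)$ be the projection of $\mathcal N_1(z)$ onto the interval with center $Kz$ and radius $\mu(\|P_nz\|)$. Take $\eps_2<\min\{1,\varrho_1/2,\mu(\varrho_1/2)\}$.

Under $\mathcal N_1$, each trajectory from $\mathcal B_0$ first reaches $\|z\|=\varrho_1$ at a time in $(T_1,T_2)$. Up to that time the projection is inactive, since $\|P_nz\|\ge2\varrho$ before $T_1$ and $\|P_nz\|\ge\varrho_1/2$ afterwards. The law $\Pi_1$ thus generates the same trajectory up to that time.

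\textbf{Step 4 (The network).} The law $\Pi_1$ is Lipschitz, depends on finitely many modes, and is linear near zero. Mollify it, approximate it in $C^1$ and subtract the value at zero. This gives a network with $|\mathcal N(z)-\Pi_1(z)|\le\eps_3\|z\|$ on any prescribed ball. For small $\eps_3\le\mu_*/2$, Lemma~\ref{lem:basic}(a) and Gronwall's inequality show that its trajectories follow those of $\Pi_1$ until they enter $\{\|z\|\le2\varrho_1\}$. On $\{\|z\|\le\varrho\}$ we have $|\mathcal N(z)-Kz|\le\mu_*\|z\|$, and $2C_*\varrho_1<\varrho$. Hence \eqref{eq:local} applies forever from any point of $\{\|z\|\le2\varrho_1\}$.

Since $\|z_0\|\ge4\varrho$ on $\mathcal B_0$, the exponential estimate follows. Before $T$, $z$ is arbitrarily close to $z^*$. After $T$, both have norm at most $2C_*\eps_1$. Taking $\eps_1\le\eps/(4C_*)$ completes the proof.
\end{proof}

\subsection{Stabilization with an Unknown Reaction Law}

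The next result assumes no expert. The network identifies the reaction law and keeps what it has learned in the residual modes.

\begin{theorem}\label{thm:unknown}
Let $p\equiv1$ and $L,R,T,\eps>0$. There is one neural policy such that, for every $L$-Lipschitz $f:\R\to\R$ with $f(0)=0$ and every $z_0$ with $\|z_0\|_{H^2}\le R$ and $z_0'(0)=0$, the closed loop with $F(z)=f\circ z$ satisfies
\[
\|z(t)\|\le\eps\quad(t\ge T),\qquad \|z(t)\|\le C(1+R)\quad(t\ge0),
\]
where $C$ depends only on $L$ and $T$.
\end{theorem}

\begin{proof}
Let $\mathcal L$ be the set of these functions $f$. It is convex, and compact for locally uniform convergence. Put $T_c=T/2$.

\textbf{Step 1 (Steering a known plant).} We construct a continuous map $U:\mathcal L\times L^2\to L^\infty(0,T_c)$, with $\|U(f,z_0)\|_\infty\le C\|z_0\|$, that steers $z_0$ to zero at time $T_c$. The input is zero on the first half of the interval. This produces a state $z^\circ\in H^1$ with $z^\circ(1)=0$ and $\|z^\circ\|_{H^1}\le C\|z_0\|$, depending continuously on $(f,z_0)$.

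For the second half, we use the Carleman-weighted null control of \citet[Theorem~2 and (12)--(14)]{lemoine}, rescaled to the interval $(-3,3)$ with control region $(2,5/2)$. For every large $s$, it provides a weight $\rho_s(t,x)\ge1$, nonincreasing in $x$ on $(-3,2)$, and a linear map $(B,y_0)\mapsto(y,\nu)$ such that
\[
y_t-y_{xx}=B+\nu\mathbf 1_{(2,5/2)},\qquad y(t,\pm3)=0,\qquad y(0)=y_0,\qquad y(T_c/2)=0,
\]
\[
\|\rho_sy\|_2+\|\nu\|_2\le Cs^{-3/2}\|\rho_sB\|_2+C_s\|y_0\|_{L^2(-3,3)} .
\]
Here $\|\cdot\|_2$ is the space-time $L^2$ norm, and $C$ does not depend on $s$.

Let $y_0(x)=z^\circ(|x|)/2$ for $|x|\le1$, extended by zero. Given $g$ on $(0,T_c/2)\times(0,1)$, let $B=f(g)$, extended by zero, and set $z(t,x)=y(t,x)+y(t,-x)$ for $x\in(0,1)$. Then $z_t=z_{xx}+f(g)$, $z_x(t,0)=0$, $z(0)=z^\circ$ and $z(T_c/2)=0$. The monotonicity of the weight gives $\|\rho_sz\|_2\le2\|\rho_sy\|_2$. If $4CLs^{-3/2}\le1$, the map $g\mapsto z$ is therefore a contraction for the weighted norm, uniformly in $f$. By dominated convergence, its fixed point depends continuously on $(f,z^\circ)$. The energy estimate bounds $y$ in $C([0,T_c/2];H^1)$ by $C(\|B\|_2+\|\nu\|_2+\|y_0\|_{H^1})$. Thus $U=z(\cdot,1)$ has the required properties. The steered solution has $L^2$ norm at most $C\|z_0\|$ and supremum norm at most $Ct^{-1/4}\|z_0\|$ on $(0,T_c]$.

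\textbf{Step 2 (Model mismatch).} Fix a small $\eps_1\in(0,1)$, and let $\|z_0\|\le R+2$. Let $\hat z$ be the steered solution for $\hat f\in\mathcal L$, and apply its input to the plant $f$. Gronwall's inequality gives
\[
\|z(T_c)\|\le C\int_0^{T_c}\|(f-\hat f)\circ\hat z(t)\|\,dt .
\]
By the bounds on $\hat z$, there are $V,\eps_2>0$ such that this is at most $\eps_1$ whenever $|f-\hat f|\le\eps_2$ on $[-V,V]$. Fix $\bar u$ larger than $V$, than the bound on $U$ for $\|z_0\|\le R+2$, and than all the boundary values of the initial states in the theorem.

\textbf{Step 3 (Identification).} Let the input increase linearly from $-V$ to $V$ during a time $T_p\le T/4$. Choose $T_p$ to be a dyadic fraction of $T_c$, so small that $\|z\|\le R+1$ on $[0,T_p]$ for all $(f,z_0)\in\mathcal L\times\mathcal B$. The solution is continuous on $(0,T_p]\times[0,1]$ and takes every value in $(-V,V]$. If two pairs $(f,z_0)$ produce the same trajectory, subtracting the equations shows that their reaction laws agree on $[-V,V]$.

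By compactness and Lemma~\ref{lem:basic}(b), there are then a vector $Y$, made of finitely many modes at finitely many dyadic times, and $\varrho>0$ with the following property. Whenever two pairs give values of $Y$ within $\varrho$, their reaction laws are within $\eps_2$ on $[-V,V]$. Choose finitely many pairs whose data form a $\varrho/4$-net, and combine their reaction laws with a partition of unity. This defines a continuous map $Y\mapsto\hat f(Y)\in\mathcal L$ such that $|\hat f(Y)-f|\le\eps_2$ on $[-V,V]$ whenever $Y$ is within $\varrho/4$ of the data of $(f,z_0)$.

\textbf{Step 4 (A sampled-data expert).} The ideal controller applies the ramp and records $Y$. It then repeats cycles of length $T_c$, in each of which it records $Z$ and applies $U(\hat f(Y),P_{n_0}z)$, evaluated at the start of the cycle. During a cycle that starts with $\|z\|\le R+2$, we have $\|z\|\le C(1+R)$. As in Theorem~\ref{thm:infinite}, truncate the plant outside a larger ball, which bounds the forcing. By \eqref{eq:tail}, we can choose $n_0$ so that $Z$ contains the modes used in $Y$, and the neglected tail changes the state by at most $\eps_1$ during a cycle.

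The ramp and the relevant inputs $U$ form a compact family in $L^5$. For a small dyadic $T_s$, they are therefore approximated arbitrarily well by step functions whose values are bounded by $\bar u$ and Lipschitz in $(Y,Z)$. This gives a sampled-data expert that stores $Y$, the last recorded $Z$, and a counter with finitely many integer values.

We make its memory insensitive to the errors in Proposition~\ref{prop:core}(a). Take $G$ and $H$ locally constant in the counter near the integers. Update each held number by the increasing map $\xi\mapsto\xi-\frac{\ell}{10}\sin(2\pi\xi/\ell)$, where $\ell$ is small. Under errors of at most $\ell/10$ per step, each half-line $\xi\le\ell(k+\frac14)$ and $\xi\ge\ell(k-\frac14)$, $k\in\mathbb Z$, is invariant. A held number thus never moves by more than $\ell$.

Apply Proposition~\ref{prop:core}, with the step approximation, $\ell$ and $\alpha$ chosen successively small enough. The stored $Y$ remains within $\varrho/4$ of the true data forever. The duration and the input of each cycle are as close as we wish to the ideal ones, uniformly over cycles. By Step~2, Lemma~\ref{lem:basic} and induction, every cycle ends with $\|z\|\le3\eps_1$, and the truncation is never active. The first cycle ends before $T$. In all later cycles $\|z\|\le C\eps_1$, which is at most $\eps$ for small $\eps_1$.
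\end{proof}

\section{Limits of Memoryless Imitation}\label{sec:limits}

In this section, a \emph{static policy} is any Lipschitz map from $L^2$ to $\R$.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(i)] Let $F(z)=q_cz$. Consider an expert of order zero that equals $KZ$ near the origin, with $K\ne0$, and asymptotically stabilizes the retained modes. For each $n$, there is $\eps_n>0$ such that every static policy of the first $n$ modes has $\mathcal E_{T_s}\ge\eps_n$ for some $z_0\in\mathcal B$. If $\mathcal B$ is replaced by an $L^2$ ball centered at zero, one positive lower bound holds for all static policies.
\item[(ii)] For each $d\ge3$, there is a sampled-data expert of order $d$, with $n_0=1$, such that every static policy reading at most $d-2$ modes has $\mathcal E_{2d}\ge\bar u$ for $z_0=0$ and some plant.
\item[(iii)] Replace $(\beta_n)$ in \eqref{eq:modes} by any square-summable sequence, as for a distributed actuator. However small $L>0$ is, there are a sampled-data expert and $T$ such that every static policy bounded by $2\bar u$ has $\mathcal E_T\ge\bar u$ for $z_0=0$ and some plant.
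\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may take $n\ge n_0$. Let $\dot Z=AZ+Bu$ be the retained model. For small initial states and $t\le T_s$, the expert gives $Z^*(t)=S(t)Z(0)$, where
\[
S(t)=I+\int_0^te^{As}\,ds\,(A+BK).
\]
Suppose that the errors of a sequence of policies tend to zero uniformly. Under a policy of the first $n$ modes, these modes form an autonomous system. Moreover, $P_n\mathcal B$ contains a neighborhood of zero in the range of $P_n$. A small trajectory can therefore be restarted at time $s$ from an admissible initial state. For an $L^2$ ball, the same holds for the full state. Passing to the limit gives $S(t+s)=S(t)S(s)$ for $t+s\le T_s$.

It follows that $S''(0)=S'(0)^2$, that is, $BK(A+BK)=0$. Since $B$ and $K$ are nonzero, $A+BK$ is singular. Then $S(T_s)$ has the eigenvalue one, which contradicts asymptotic stability.

(ii) We use the antipodal argument of \citet{devore}. Let $k=d-1$ and $T_s=1$. For a unit vector $\xi\in\R^k$, let $F(t,z)=\frac L2\xi_j\Phi_1$ on $[j-1,j)$ for $1\le j\le k$, and $F=0$ afterwards. The expert applies zero input until time $k$. It stores a counter and the samples $z_1(1),\dots,z_1(k)$, which determine $\xi$ linearly. It then applies $\bar u\xi_j$ on $[k+j-1,k+j)$.

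Under a policy that reads at most $k-1$ modes, the values of these modes at time $k$ define a continuous map from the unit sphere of $\R^k$ to $\R^{k-1}$. By the Borsuk--Ulam theorem, this map takes the same value at some $\xi$ and $-\xi$. The two subsequent inputs coincide, whereas the two expert inputs are at $L^1$ distance $2\bar u\sum_j|\xi_j|\ge2\bar u$. One of the two errors is at least $\bar u$.

(iii) Choose $n\ge1$ such that $b^\circ=\sum_{j>n}\beta_j\Phi_j$ satisfies $2\bar u\|b^\circ\|\le L/2$, and take the expert of (ii) with $k=n+1$. Given a policy and $\xi$, let $u_\xi(t)$ be the input generated by the first $n$ modal equations when the other modes are set to zero. Add $-u_\xi(t)b^\circ$ to the forcing in (ii). The result is a plant, and by uniqueness the modes beyond $n$ vanish in its closed loop under the policy. The expert's input is unchanged, since it reads only $z_1$. The argument of (ii) now applies to the first $n$ modes.
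\end{proof}

\begin{remark}
The same growth of $\beta_n$ makes a small training loss uninformative when many modes are retained. Consider the linear policy $\lambda_Nz_N/\beta_N$. By \eqref{eq:bank}, along demonstrated trajectories its value is a fast low-pass filter of $u^*$, up to $O(1/N)$. Its mean-square error on these trajectories thus tends to zero as $N\to\infty$, for every expert. Yet in closed loop with $F(z)=q_cz$, it gives $\dot z_N=q_cz_N$, which is unstable for $q_c>0$. This is the copycat effect of \citet{wen}, although no past action or observation is supplied to the policy.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Dirichlet actuation, residual modes can serve as the clock and the memory of a controller. On an $H^2$ ball of admissible initial states, static networks of finitely many modes therefore imitate every bounded, causal, Lipschitz expert on finite horizons. They imitate uniformly stabilizing sampled-data experts for autonomous plants for all time. The number of modes needed for a sampled-data expert grows linearly with its order in the worst case, and no fixed truncation has this property.

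These are existence results. The construction uses the exact diffusivity and accurate measurements of modes whose index grows as the tolerance decreases. We do not claim that a training algorithm finds these networks, or that they satisfy the matrix inequalities of \citet{biazetto}. It remains to determine how much memory survives a fixed level of sensor noise, and whether the restriction $0\notin\mathcal B_0$ in Theorem~\ref{thm:exp} can be removed.

\end{document}
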